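# Polynomial-Time Shielding for CPCTL Specifications

Claude

*Autonomous unpublished manuscript*

## Abstract

A shield keeps a reinforcement learning agent within a safety specification while it learns. For CPCTL, a logic of nested probabilistic safety properties, the SC² shield is safe and optimal once it is given the set of all realizable satisfaction probabilities. We remove this assumption. For every fixed number of probabilistic operators, nested arbitrarily, we construct a shield in time polynomial in the binary size of the model and in $1/\varepsilon$. Every policy it allows satisfies the specification exactly, and it allows every policy that meets all thresholds with margin $\varepsilon$. The bound does not depend on hitting times or on the smallest transition probability. We also compute a shielded policy whose reward is within $\varepsilon$ of the best policy with that margin. For all but a small fraction of thresholds, this policy is near-optimal among all safe policies. Finally, we show that no algorithm can dispense with the margin.

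## 1 Introduction

**Shielding under Nested Constraints.** An agent that explores freely may cause harm long before it has learned a good policy. A shield prevents this by limiting the choices offered to the agent (Alshiekh et al. 2018). Hamel-De le Court, Ohlmann, and Belardinelli (2026) extended shielding to Continuing PCTL (CPCTL). This logic expresses requirements such as $\mathbb P_{\ge0.9}(\mathbf G\,\mathbb P_{\ge0.6}(\mathbf G\,\neg\mathit{unsafe}))$: with high probability, the prospect of staying safe never becomes too low.

Their Theorems 5–7 state that their algorithm, SC², is safe and reward-optimal. Its first step asks for the *realizability set*, which records all satisfaction probabilities that policies can achieve. The optimality theorem takes this set as given. As we show in Section 5, membership in it is undecidable.

**Main Contribution.** We replace this conditional guarantee by a polynomial-time one. Let $\Phi$ have $k$ probabilistic operators, with $k$ fixed, and let $\Phi^\varepsilon$ be $\Phi$ with every threshold raised by $\varepsilon$. We construct a shield, independent of the reward, such that

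$$\{\pi:\mathcal M_\pi\models\Phi^\varepsilon\}\ \subseteq\ \{\text{shielded policies}\}\ \subseteq\ \{\pi:\mathcal M_\pi\models\Phi\}.$$

Its $t$-th step takes time polynomial in the input size, $1/\varepsilon$ and $t$ (Theorems 2 and 3). We also compute a shielded policy that is $\varepsilon$-optimal against the left-hand set (Theorem 4). The semantics is that of SC²: all operators are evaluated under one policy, which sees only past states and actions.

There are two obstacles. First, satisfaction probabilities are undiscounted, so rounding errors can accumulate over exponentially many steps. We show that CPCTL obligations need to change only polynomially often in expectation, and we round at a rate proportional to the probability of a change. Second, the realizability set is not convex. We show that it can be treated as convex below histories of small probability, and we handle the remaining histories combinatorially.

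The margin, the fixed $k$ and the polynomial dependence on $1/\varepsilon$ are all necessary, the last two unless P = NP (Theorems 5 and 6).

### 1.1 Related Work

**Avoidance and Multi-Objective Constraints.** Shields that carry a risk budget enforce a single probabilistic safety constraint (Hamel-De le Court, Belardinelli, and Goodall 2025), also in robust MDPs (Hamel-De le Court et al. 2026). Heck et al. (2026) prove that a safe shield that sees only the history and the proposed action distributions cannot admit every safe policy. As in SC², we avoid this obstruction by having the agent also commit to future probabilities. Conjunctions of unnested constraints are solved by linear programming (Etessami et al. 2008), which we use as a subroutine.

**Constraints after Every History.** Zhang, Cheng, and Conitzer (2022) treat one constraint on conditional future utility. Gan and Majumdar (2025) approximate optimal correlated equilibria, which involve several such constraints, by a greatest fixed point of value sets. This idea goes back to Abreu, Pearce, and Stacchetti (1990), and our outer loop follows it. These algorithms rely on a finite horizon or on discounting, and their value sets are convex.

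**Nested Specifications.** Synthesis for general PCTL is undecidable (Brázdil et al. 2006). Ohlmann, Hamel-De le Court, and Belardinelli (2025) introduced CPCTL and gave a value iteration that finds a safe policy when $\Phi^\varepsilon$ is satisfiable for some $\varepsilon>0$, their generalized Slater assumption. To our knowledge, no polynomial bound was known for this task. Plain value iteration is already exponentially slow on a loop that is left with probability $2^{-n}$.

## 2 Preliminaries

This section fixes the model and the logic.

### 2.1 Stochastic Models

**Markov Decision Processes.** An MDP $\mathcal M=\langle S,A,P,s_0,AP,L,R\rangle$ has finitely many states and actions, rational data written in binary, and rewards in $[0,1]$.

**Policies.** A policy $\pi$ maps each history $h=s_0a_0\dots s_t$ to a distribution over $A(s_t)$. It induces a Markov chain $\mathcal M_\pi$ on histories. We write $h'$ for the random successor of $h$ and $\mathbb E_h$ for expectation given $h$. For a rational discount $\gamma<1$, the return is $J(\pi)=(1-\gamma)\,\mathbb E\sum_t\gamma^tR(s_t,a_t)$.

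Operations on vectors, including the addition of a scalar, are coordinatewise. The downward closure of $T$ in $\mathbb R^k$ is $T_\downarrow$.

### 2.2 Probabilistic and Temporal Specifications

**CPCTL.** Formulas are generated by

$$\Phi::=a\mid\neg a\mid\Phi\wedge\Phi\mid\mathbb P_{\ge p}(\Phi\,\mathbf W_{\mathbf c}\,\Phi),\qquad a\in AP\cup\{\top,\bot\}.$$

A path satisfies $C\,\mathbf W_{\mathbf c}\,D$ if $C$ holds forever, or holds up to and including a position where $D$ holds. We write $\mathbf G\,C$ for $C\,\mathbf W_{\mathbf c}\,\bot$. A history satisfies $\mathbb P_{\ge p}(\psi)$ if the paths from it satisfy $\psi$ with probability at least $p$. A policy is *safe* if $\mathcal M_\pi\models\Phi$.

We number the operator occurrences of $\Phi$ as $\Psi_j=\mathbb P_{\ge p_j}(\psi_j)$, with $\psi_j=C_j\mathbf W_{\mathbf c}D_j$ and $1\le j\le k$. A superscript $\eta$ on a formula raises all its thresholds by $\eta$. An operator with threshold above 1 is false.

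Throughout, *polynomial* means polynomial in the size of the input and in the quantities named, for each fixed $k$.

## 3 CPCTL Shielding: Approximating the Realizability Set

In this section we state the problem and prove the approximation theorem on which the shield rests.

### 3.1 Problem Statement

Let $\mathrm{OPT}(\Phi)$ be the supremum of $J$ over safe policies, or $-1$ if there are none. Let $1/\varepsilon\ge2$ be an integer. We seek a shield that allows only safe policies and allows every policy satisfying $\Phi^\varepsilon$. We also seek a shielded policy with return at least $\mathrm{OPT}(\Phi^\varepsilon)-\varepsilon$.

### 3.2 The Bellman Operator

For a policy $\pi$, let $y^\eta_j(h)$ be the probability of $\psi_j^\eta$ from $h$. It is nonincreasing in $\eta$. The *realizability set with margin $\eta$* is

$$U_\eta(s)=\{\nu\in\mathbb R^k:\ \nu\le y^\eta(s)-\eta\text{ for some policy started at }s\}.$$

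The following map is the local rule of the Bellman operator of SC².

**Definition 1.** For $w\in(-\infty,1]^k$, define $b_s(w)$ from the innermost operators outwards. Evaluate literals at $s$, and declare $\Psi_i$ true when $b_s(w)_i\ge p_i$. Set $b_s(w)_j$ to $0$ if $C_j$ is declared false, to $1$ if both $C_j$ and $D_j$ are declared true, and to $\max(w_j,0)$ otherwise.

The map $b_s$ is monotone. Part (ii) below is a form of the coherence theorem of Ohlmann, Hamel-De le Court, and Belardinelli (2025).

**Lemma 1.** *Fix a policy, and let $s$ denote the last state of $h$.*

*(i) If $0\le\lambda\le\eta$, then $y^\eta(h)-\lambda\le b_s(\mathbb E_h\,y^\eta(h')-\lambda)$.*

*(ii) If vectors $\nu(h)\le1$ satisfy $\nu(h)\le b_s(\mathbb E_h\,\nu(h'))$ at all reachable histories, then $\nu(h)\le y^0(h)$ at all of them.*

*Proof.* Both parts go by induction from the innermost operators.

(i) An inner operator $\Psi_i^\eta$ that holds at $h$ is declared true, because $y_i^\eta(h)-\lambda\ge p_i$. If $C_j^\eta$ fails, the left side is at most $0$. If $C_j^\eta\wedge D_j^\eta$ holds, the right side is $1$. Otherwise $y_j^\eta(h)=\mathbb E_h\,y_j^\eta(h')$ and $C_j$ is declared true, which gives the inequality.

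(ii) Put $\bar\nu(h)=b_s(\mathbb E_h\,\nu(h'))\in[0,1]^k$. We prove $\bar\nu\le y^0$. By induction, $C_j$ and $D_j$ hold whenever they are declared true. Stop at the first history where $C_j$ is declared false or $C_j\wedge D_j$ is declared true. Until then $\bar\nu_j$ is a bounded submartingale, so the first kind of stop has probability at most $1-\bar\nu_j(h)$. Every other path satisfies $\psi_j$. □

### 3.3 Augmentation

A *mode* is a vector $m\in\{\mathsf{fail},\mathsf{wait},\mathsf{done}\}^k$. It *claims* $C_j$ if $m_j\ne\mathsf{fail}$, and it claims $D_j$ if $m_j=\mathsf{done}$. It is *legal* at $s$ if every literal that is a conjunct of a claimed formula holds at $s$. Let $\mathrm{Cl}(m)$ be the set of $i$ such that $\Psi_i$ is a conjunct of a claimed formula.

An *annotation* of a policy gives each reachable history a legal mode $m(h)$. The *risk* $r_j(h)$ is the probability that the first value of $m_j$ other than $\mathsf{wait}$, from $h$ on, exists and is $\mathsf{fail}$.

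**Lemma 2.** *If $r_j(h)\le1-p_j-\eta$ for all $h$ and all $j\in\mathrm{Cl}(m(h))$, then $y^\eta\ge1-r$ at every reachable history.*

*Proof.* By induction from the innermost operators, $C_j^\eta$ and $D_j^\eta$ hold wherever they are claimed. Hence every path not counted by $r_j$ satisfies $\psi_j^\eta$. □

The next lemma is where the continuing form of the logic matters.

**Lemma 3 (Few mode changes).** *Let $\eta>0$ and $0<\sigma\le1/4$. Every policy started at $s$ has an annotation such that:*

*(a) $r(s)\le1-y^\eta(s)+\sigma$;*

*(b) $r_j(h)\le1-p_j-\eta+\sigma$ whenever $j\in\mathrm{Cl}(m(h))$;*

*(c) from every reachable history, the expected number of mode changes is at most $N_0=k(3/\sigma)^k$.*

*Proof.* All formulas in this proof carry the superscript $\eta$. We define the coordinates of $m$ from the outermost operators inwards, and claim only true formulas.

Let $K_j$ be the set of histories with $j\in\mathrm{Cl}(m(h))$. It is determined by the coordinate of the parent operator, and is empty if there is no parent. On $K_j$ the formula $\Psi_j$ holds. Its threshold is positive, so $C_j$ holds there too.

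Call $h$ *pending* if it is the initial history, lies in $K_j$, or directly follows a history with $m_j=\mathsf{wait}$. A pending history satisfying $C_j\wedge D_j$ is an *opportunity*. For an opportunity $h$, let $\rho(h)$ be the probability that, strictly after $h$, $C_j$ fails before $C_j\wedge D_j$ holds again. Along each path keep an account, initially zero, and set $m_j$ as follows.

- If $h$ is not pending or violates $C_j$, set $\mathsf{fail}$.
- At an opportunity, add $\rho(h)$ to the account. If the account now exceeds $\sigma$, set $\mathsf{done}$ and reset it to zero.
- In all other cases, set $\mathsf{wait}$.

Let $h$ be pending. A path counted by $r_j(h)$ either violates $\psi_j$, or passes an opportunity during its initial waiting interval and then meets the event defining $\rho$. The values of $\rho$ in that interval sum to at most $\sigma$. So $r_j(h)\le1-y_j^\eta(h)+\sigma$, which gives (a) and (b).

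For (c), let $N'$ bound the expected number of changes of the parent's coordinate, with $N'=0$ if there is no parent. Start at any history. A *block* is a maximal interval on which $C_j$ holds and which contains a pending history. Each block, except one containing the starting history, contains an entry into $K_j$. The expected number of blocks is therefore at most $N'+1$.

The event defining $\rho$ occurs for at most one opportunity per block, so $\mathbb E\sum\rho\le N'+1$. Hence $\mathsf{done}$ occurs at most $1+(N'+1)/\sigma$ times in expectation, and each occurrence accounts for at most two changes. A change from $\mathsf{wait}$ to $\mathsf{fail}$ ends a block. A change from $\mathsf{fail}$ to $\mathsf{wait}$ is an entry into $K_j$. The expected number $N_j$ of changes of $m_j$ thus satisfies

$$N_j+1\le 2(N'+1)/\sigma+2N'+4\le3(N'+1)/\sigma .$$

Iterating along the nesting and summing over $j$ proves (c). □

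For the rest of the section, fix rationals $0\le\eta'<\eta\le1$ and put

$$\sigma=\frac1{\lceil5/(\eta-\eta')\rceil},\quad N=2+N_0\Big(1+\frac2\sigma\Big),\quad\kappa=\frac\sigma{2N},\quad\beta=\frac{\kappa\sigma^2}{2^{12}},\quad\delta=\frac{\kappa\beta}4 .$$

The number $1/\delta$ is an integer and is polynomial in $1/(\eta-\eta')$.

**Binary steps.** We split each step of $\mathcal M$ into a binary tree. *Choice positions* select the action, and *chance positions* then select the successor, with an edge of probability zero added where needed. Positions that are not states of $\mathcal M$ are *auxiliary*. Paths through the tree correspond bijectively to pairs $(a,s')$, so the policy gains no information.

**Definition 2 (Plans).** A *colour* is a mode together with a flag, on or off. A *node* is a position with a colour. At a state, the mode must be legal and the flag on.

A *move* at a node colours its two children, where an auxiliary child must keep the current mode. At a choice position, the move also chooses the two probabilities. Children of probability zero are discarded. The *hazard* of a move is the probability that the colour changes.

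A *plan* is an infinite tree of nodes with a move at every vertex.

Up to flags, plans from a state are exactly annotated policies. For a vertex $v$ of a plan, we define $r(v)$ as before. Let $e(v)$ be the hazard of its move, and $n(v)$ the expected number of later colour changes.

The *cap* of a colour $(m,\text{on})$ is $1-p_j-\eta+2\sigma$ in each coordinate $j\in\mathrm{Cl}(m)$. All other caps are $1$. A plan is *good* if $r(v)\le\mathrm{cap}(v)$ and $n(v)\le N$ at every vertex.

**Lemma 4.** *The annotated policy of Lemma 3 can be flagged so that it is a good plan.*

*Proof.* In each step, turn the flag off at the first auxiliary vertex where the conditional probability that this step changes the mode exceeds $\sigma$. Leave it off until the next state.

Consider an auxiliary vertex with the flag on, and $j\in\mathrm{Cl}(m)$. If $m_j\neq\mathsf{wait}$, the risk is the same as at the start of the step. Otherwise it exceeds the bound of Lemma 3(b) by at most $\sigma$. So the caps hold.

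The probability that a step turns the flag off is at most $1/\sigma$ times the probability that it changes the mode. Such a step has two colour changes. Allowing two more for a step already in progress gives $n(v)\le N$. □

### 3.4 From Plans to Rounds

We now cut plans into parts and round only where two parts meet.

**Definition 3 (Anchors and rounds).** An *anchor* is a pair $(q,x)$, where $q$ is a node, $x\in\delta\mathbb Z^k$, $0\le x\le\mathrm{cap}(q)+\sigma$, and $x_j\ge1$ whenever $m_j=\mathsf{fail}$ at $q$.

Let $\mathcal A$ be a set of anchors and let $q$ have colour $c$. A *round* from $q$ is a possibly infinite tree of moves such that:

- the root is an inner vertex, and all inner vertices have colour $c$;
- every leaf carries an anchor of $\mathcal A$ at its node;
- along each path, the hazards of the non-root moves sum to at most $\sigma$.

Its *cost* is the expected vector at the leaf reached, with infinite paths contributing zero.

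Anchor vectors lie in $[0,2]^k$. Costs are always considered only in the coordinates that are waiting in $c$.

**Lemma 5.** *Suppose every $(q,x)\in\mathcal A$ has a round from $q$ of cost at most $x$. Then every $(q,x)\in\mathcal A$ has a plan from $q$ with risk at most $x$ at the root, and at most $\mathrm{cap}+3\sigma$ at every vertex.*

*Proof.* Glue the rounds together at their leaves. Where a round starts, let $u(v)$ be its anchor vector. Elsewhere, let $u_j(v)$ be $1$ if $m_j=\mathsf{fail}$, $0$ if $m_j=\mathsf{done}$, and the conditional cost of the current round if $m_j=\mathsf{wait}$. Then $u_j$ is nonnegative, is at least $1$ at $\mathsf{fail}$, and is a supermartingale while waiting. Hence $r\le u$.

From a non-root inner vertex, the round ends in another colour with probability at most $\sigma$, and then pays at most $2$. Otherwise it pays at most $\mathrm{cap}+\sigma$. In the non-waiting coordinates, $u$ is at most the anchor vector at the root of the round. So $u\le\mathrm{cap}+3\sigma$. □

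We next identify anchors that must be kept. Let $v$ be a vertex of a good plan, and put $z(v)=r(v)+\kappa\,n(v)$. In the waiting coordinates,

$$z(v)=\mathbb E_v\,z(v')+\kappa\,e(v).\tag{1}$$

Call $v$ *hot* if $e(v)>\beta$. If $v$ is hot, let $x(v)$ be $z(v)$ rounded down to $\delta\mathbb Z^k$. Otherwise let $x(v)$ be $z(v)+\delta$ rounded up. Then

$$x(v)\le z(v)+2\delta\le r(v)+\sigma,\tag{2}$$

so $x(v)$ defines an anchor at the node of $v$. Let $\mathcal A^*$ be the set of all anchors obtained in this way from good plans.

### 3.5 Testing for a Round

A round may need exponential depth, so we test for one without building it. Fix $\mathcal A$, a colour $c$, and a small $\theta$ with $1/\theta$ an integer, to be chosen below.

**The stopping MDP.** Its states are the nodes of colour $c$ that have an anchor in $\mathcal A$. The controller may stop, or play a move of hazard $e\le\beta$ whose children all have anchors. A child of another colour forces a stop. In addition, if $e>0$, a probability $e/(2\beta)$ is diverted from the unique child of colour $c$ to a forced stop at that child. We call this an *interruption*. At any stop, the controller pays an anchor vector of its choice at the current node.

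The transition probabilities are affine in those of the move. At choice positions we therefore keep only the probabilities $0,\beta,1-\beta,1$. The other moves are mixtures of these, and the MDP is finite.

Let $Y(q)$ be the set of $y\in\theta\mathbb Z^k\cap[0,2]^k$ such that some policy from $q$ has expected payment at most $y$. Etessami et al. (2008) show that, for fixed $\omega$-regular properties, one can decide in polynomial time whether some policy of an MDP satisfies each with at least a given probability. Replace a payment $x$ by a transition to a sink $j$ with probability $x_j/(2k)$, and to a neutral sink otherwise. Applying their result to the avoidance of each sink computes $Y(q)$ in time polynomial in $1/\delta$ and $1/\theta$.

**Lemma 6.** *For $y\in Y(q)$ there is a random tree of moves from $q$, possibly a single leaf, with expected cost at most $y+\delta/4$. In every outcome, the inner vertices have colour $c$, the leaves carry anchors of $\mathcal A$, and the hazards on each path sum to at most $\sigma/2$.*

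*Proof.* Take a policy witnessing $y$, and draw its decisions and the interruptions in advance at every vertex. Stop before any move that would raise the hazard sum above $\sigma/2$. At such a cut, the sum already exceeds $\sigma/4$.

A move is survived with probability at most $\exp(-e/(2\beta))$. So the indicator of survival times $\exp(\sum e/(2\beta))$ is a supermartingale, and a cut has probability at most $\exp(-\sigma/(8\beta))\le128\beta^2/\sigma^2=\delta/8$. A cut pays at most $2$. □

A node of colour $c$ is *idle* if an infinite path of probability-one moves starts there and keeps that colour. Idle nodes are found by graph search.

**Definition 4 (Sketches).** A *sketch* is a finite tree of moves whose root is an inner vertex and whose inner vertices have colour $c$. Each leaf is of one of three kinds:

- an *anchor leaf*, carrying an anchor of $\mathcal A$;
- an *idle leaf*, at an idle node, carrying $0$;
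- a *soft leaf*, at a node $q'$ of colour $c$, carrying a vector of $Y(q')$.

Its *cost* is the expected leaf vector. Its *load* is the largest sum of non-root hazards on a path. Its *grain* is the largest probability of a soft leaf, or $0$ if there is none. Its *summary* is the triple (cost, load, grain). It is *thick* if every inner vertex has probability at least $\theta$.

**Lemma 7.** *If $\mathcal A^*\subseteq\mathcal A$ and $(q,x)\in\mathcal A^*$, then there is a thick sketch from $q$ with summary at most $(x-\delta+\theta,\,2\beta,\,\theta)$.*

*Proof.* Let $x=x(v_0)$ for a vertex $v_0$ of a good plan. If $v_0$ is hot, play its move and give each child $v$ the anchor $x(v)$. By (1) and (2), the cost is at most $z(v_0)-\kappa\beta+2\delta=z(v_0)-2\delta\le x-\delta$.

Otherwise follow the plan from $v_0$. Make a non-root vertex $v$ a leaf by the first of these rules that applies.

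1. If $v$ has another colour, or is hot, or the hazards played so far sum to more than $\beta$, it is an anchor leaf with vector $x(v)$.
2. If its node is idle, it is an idle leaf.
3. If its probability is below $\theta$, it is a soft leaf.

At a soft leaf, continue the plan inside the stopping MDP. Stop at hot vertices, and pay $x(v')$ at any stop $v'$. The leaf carries the expected payment, rounded up to $\theta\mathbb Z^k$.

The tree is finite. Otherwise it would have an infinite path of probability at least $\theta$, whose edge probabilities tend to $1$. There are finitely many chance probabilities, so all late chance edges would have probability $1$. Choice edges can be given probability $1$, so the late nodes would be idle, contrary to rule 2. The bounds on load and grain follow from rules 1 and 3.

For the cost, consider the whole process, including its continuations at soft leaves. Let $\bar e\le N$ be its expected total hazard. By (1) and optional stopping, the expected value of $z$ at the stop, counted as $0$ if there is none, is at most $z(v_0)-\kappa\bar e$.

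At a hot vertex or an idle leaf, the payment is at most $z$. At any other stop it is at most $z+2\delta$. These other stops are colour changes, hazard sums above $\beta$, and interruptions. Their total probability is at most

$$\bar e+\bar e/\beta+\bar e/(2\beta)\le2\bar e/\beta .$$

They add at most $4\delta\bar e/\beta=\kappa\bar e$. So the cost is at most $z(v_0)+\theta\le x-\delta+\theta$. □

The next proof uses geometric grids for multi-objective paths, as in Papadimitriou and Yannakakis (2000).

**Lemma 8.** *There is an absolute integer constant $K$ such that, in time polynomial in $1/\delta$ and $1/\theta$, one can compute a list of triples with the following properties.*

*(i) For each listed $\tau$, some sketch from $q$ has summary at most $\tau+K\theta$.*

*(ii) For each thick sketch from $q$ with load at most $1$, some listed triple is at most its summary plus $K\theta$.*

*Proof.* **Stretches.** A *stretch* is a path of non-root moves whose off-path children are leaves, with conditional probabilities $\ell_i$ summing to at most $2\theta$. Let $y_i$ be the vectors at these leaves and $e_i$ the hazards. The *weight* of the stretch is

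$$(\lambda,w,e)=\sum_i(\ell_i,\ \ell_iy_i,\ e_i).$$

Suppose a sketch is divided into *pieces*, each a single move or a stretch. We define its *nominal summary* from the leaves upwards. At single moves we use the exact recursion. A stretch above a subtree with nominal summary $(u,l,g)$ receives

$$((1-\lambda)u+w,\ \ l+e,\ \ (1-\lambda)g).$$

The nominal summary is within $O(\theta)$ of the true one, however many pieces there are. Indeed, the load is exact. Linearizing a stretch reached with probability $\mu$ contributes an error of at most $2\mu\lambda^2$ to the cost. The leaves of that stretch have total probability at least $\mu\lambda/2$, so $\sum\mu\lambda\le2$ and the total error is at most $8\theta$. The same estimate applies to the probability of each leaf that is not an off-path child of a stretch. The off-path leaves, which the nominal grain ignores, have probability at most $2\theta$.

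**A thick sketch has few pieces.** At most $1/\theta$ inner vertices have no inner child, so fewer than $1/\theta$ have two. The remaining non-root inner vertices form $O(1/\theta)$ paths. On each of them $\prod(1-\ell_i)\ge\theta$, so $\sum\ell_i\le1/\theta$. Cut each path greedily into single moves and stretches with $\lambda\le\theta$. This gives $O(\theta^{-3})$ pieces in total.

**A catalogue of pieces.** We list polynomially many pieces that approximate all those just obtained within $O(\theta^4)$, with the same end nodes. For single moves, round the chosen probabilities to multiples of $\theta^4$, preserving their support.

In a stretch, the *type* of a move consists of its node, its continuing edge and node, and its leaf with its vector. The number $n$ of types is polynomial. For each type at a choice position, round the running total of the $\ell_i$ down to multiples of $\theta^4/n$, and use the increments as the new $\ell_i$. The weight changes by at most $2\theta^4$.

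The stretch is now a walk in a graph of polynomial size with nonnegative rational weights. Delete the cycles on which all $\ell_i$ vanish. Each positive $\ell_i$ is at least $2^{-\mathrm{poly}}$, so the remaining length is at most $2^I$, with $I$ polynomial.

Divide each weight coordinate into cells of ratio $1+\theta^4/I$, with zero as a separate cell. At level $0$, keep one walk of length at most one per cell and pair of end nodes. At level $i+1$, concatenate two walks of level $i$ in all possible ways, and again keep one per cell and pair of end nodes. Only weights are stored. They are sums of edge weights, so they have polynomial bit length and meet polynomially many cells.

By induction, each walk of length at most $2^i$ has a representative at level $i$ within a factor $(1+\theta^4/I)^{i+1}$ in every coordinate. The catalogue takes the representatives of level $I$ with $\lambda\le2\theta$.

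**Enumeration.** Starting from the leaves, compute at each node the nominal summaries obtainable with $O(\theta^{-3})$ levels of catalogued pieces. After each level, round down to multiples of $\theta^4$ and discard loads above $2$. Finish with a single move at $q$, whose hazard is not counted. Summaries have at most $k+2$ coordinates, so this takes polynomial time.

The recursions are 1-Lipschitz in the children's summaries for the maximum norm, and $O(1)$-Lipschitz in the parameters of a piece. Each level therefore adds an error $O(\theta^4)$, and the total is $O(\theta)$. Both claims follow. □

Put $\theta=\delta^2/(16k(2K+1))$. The *test* accepts $(q,x)$ if some listed triple is at most $(x-\delta,2\beta,0)+(K+1)\theta$.

**Lemma 9.** *If the test accepts $(q,x)$, then there is a round from $q$ of cost at most $x$. If $\mathcal A^*\subseteq\mathcal A$, then the test accepts every anchor of $\mathcal A^*$.*

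*Proof.* The second claim follows from Lemmas 7 and 8(ii).

For the first, we use Maurey's sampling argument (Pisier 1981). By Lemma 8(i), some sketch has summary at most $(x-\delta,2\beta,0)+\delta^2/(16k)$. Replace its idle leaves by their infinite paths. Replace its soft leaves, independently, by the random trees of Lemma 6. Every outcome is a round, because $2\beta+\delta^2/(16k)+\sigma/2\le\sigma$.

The expected cost is at most $x-\delta/2$. A soft leaf of probability $\mu$ contributes a variance of at most $\mu^2$ to each coordinate. The variances thus sum to at most $k$ times the grain, hence to at most $\delta^2/16$. Some outcome has cost within $\delta/4$ of the expectation. □

**Theorem 1 (Approximation of the realizability set).** *For rationals $0\le\eta'<\eta\le1$, one can compute, in time polynomial in $1/(\eta-\eta')$, finite sets $T(s)\subseteq[-2,1]^k$ such that*

$$U_\eta(s)\subseteq T(s)_\downarrow\subseteq U_{\eta'}(s)\qquad\text{for all }s\in S.$$

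*Proof.* Start with the set $\mathcal A$ of all anchors, which has polynomial size. While the test rejects some anchor with respect to the current $\mathcal A$, delete it. By Lemma 9, the final set contains $\mathcal A^*$ and satisfies the hypothesis of Lemma 5. Put

$$T(s)=\{1-x-\eta':\ (q,x)\in\mathcal A,\ q\text{ a node at }s\}.$$

For such an anchor, Lemma 5 gives an annotated policy with initial risk at most $x$. Its risks for $j\in\mathrm{Cl}(m(h))$ are at most $1-p_j-\eta+5\sigma\le1-p_j-\eta'$. Lemma 2 yields $y^{\eta'}(s)\ge1-x$, which proves the second inclusion.

Conversely, take any policy from $s$. Lemmas 3 and 4, with (2), give an anchor of $\mathcal A^*$ at $s$ with $x\le1-y^\eta(s)+2\sigma$. Then $1-x-\eta'\ge y^\eta(s)-\eta$, which proves the first inclusion. □

## 4 The Shielding Algorithm

We now turn Theorem 1 into a shield, prove its guarantees, and show how to run it and optimize over it.

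### 4.1 The Algorithm

A vector in $T(s)_\downarrow$ need not be sustainable with successor vectors from the same approximation. We therefore let the margin shrink with time. Put $\eta_i=\varepsilon/(2i+2)$. Let $T_t$ be the output of Theorem 1 for $(\eta,\eta')=(\eta_{2t},\eta_{2t+1})$, and let $F_t(s)=T_t(s)_\downarrow$. Computing $T_t$ takes time polynomial in $1/\varepsilon$ and $t$.

> **Algorithm 1 (Shield)**
>
> 1. Check the outermost literals of $\Phi$ at $s_0$. Let the agent choose $\nu\in F_0(s_0)$ with $\nu_j\ge p_j$ for every outermost $\Psi_j$. If either is impossible, report that $\Phi^\varepsilon$ is unsatisfiable in $\mathcal M$.
> 2. At time $t$, in state $s$ with vector $\nu$, let the agent choose a distribution $d$ over $A(s)$ and vectors $\Theta(a,s')\in F_{t+1}(s')$ such that
> $$\nu\le b_s\Big(\sum_{a,s'}d(a)P(s'|s,a)\,\Theta(a,s')\Big).$$
> Such a pair $(d,\Theta)$ is *admissible*.
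> 3. Play $a\sim d$, observe $s'$, set $\nu=\Theta(a,s')$, and return to step 2.

This is the augmented MDP of SC², with $F_t$ in place of the realizability set. If the agent's choices are functions of the history, the distributions $d$ form a policy of $\mathcal M$. We call such a policy *shielded*.

**Theorem 2 (Safety and permissiveness).** *Every shielded policy satisfies $\Phi$. Every policy satisfying $\Phi^\varepsilon$ is shielded.*

*Proof.* The first claim follows from Lemma 1(ii) and step 1.

For the second, use $\nu(h)=y^\varepsilon(h)-\varepsilon/2$ and $d=\pi(h)$. Since $\eta_{2t}\le\varepsilon/2$, we have $\nu(h)\in U_{\eta_{2t}}(s)\subseteq F_t(s)$. The conditions of step 1 hold because $\pi$ satisfies $\Phi^\varepsilon$. Admissibility is Lemma 1(i). □

**Safety during training.** A learner may sample $(d,\Theta)$ and update itself during an episode. Once its random seed and its earlier episodes are fixed, its choices are functions of the current history. For every value of these data, the episode is therefore run by a policy that satisfies $\Phi$.

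### 4.2 Implementation

We call the sum in step 2 the *mean* of $(d,\Theta)$. The next lemma rounds partial sums, as in McMahan (2024).

**Lemma 10.** *Given $s$, finite nonempty sets $X(a,s')\subseteq[-3,3]^{k+1}$ and $g>0$, one can list, in time polynomial in $1/g$, pairs $(d,\Theta)$ with $\Theta(a,s')\in X(a,s')$, such that the mean of any such pair is within $g$ of the mean of a listed one.*

*Proof.* Restrict $d$ to multiples of $1/Q$, where $Q=\lceil6|A(s)|/g\rceil$. This changes the mean by at most $g/2$. Add the terms of the mean one at a time, action by action. Keep one partial choice for each amount of probability already assigned, each value of the current $d(a)$, and each cell of side $g/(2|A(s)||S|)$ for the partial sum. This loses at most another $g/2$. □

**Theorem 3 (Running the shield).** *For every $\nu\in F_t(s)$ there is an admissible pair. For rational data, one can find such a pair, and test a proposed pair, in time polynomial in $1/\varepsilon$ and $t$.*

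*Proof.* Testing is immediate from $T_{t+1}$. Put $\eta=\eta_{2t+1}$ and $\eta'=\eta_{2t+2}$. By Theorem 1, $\nu\le y^\eta(s)-\eta$ for some policy. For each of its one-step histories $h'=sas'$,

$$y^\eta(h')-\eta'\in U_{\eta'}(s')\subseteq F_{t+1}(s').$$

Apply Lemma 10 to the sets $T_{t+1}(s')$ with $g=\eta-\eta'$. Some listed pair has mean at least $\mathbb E_s\,y^\eta(h')-\eta$. It is admissible by Lemma 1(i) and the monotonicity of $b_s$. □

**Theorem 4 (Optimality).** *In time polynomial in $1/\varepsilon$ and $1/(1-\gamma)$, one can either report correctly that no policy satisfies $\Phi^\varepsilon$, or return a shielded policy $\pi^*$ with*

$$\mathcal M_{\pi^*}\models\Phi\qquad\text{and}\qquad J(\pi^*)\ge\mathrm{OPT}(\Phi^\varepsilon)-\varepsilon .$$

*The distribution $\pi^*(h)$ is computable in time polynomial in the same quantities and the length of $h$.*

*Proof.* Let $H=\lceil2/(\varepsilon(1-\gamma))\rceil$, so that $\gamma^H\le\varepsilon/2$, and let $g=\varepsilon/(2H)$. Put $X_H(s)=T_H(s)\times\{0\}$. For $t<H$, apply Lemma 10 with accuracy $g/2$ to the sets

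$$X_{t+1}(s')+\big(0,(1-\gamma)\gamma^tR(s,a)\big).$$

For each listed mean $(w,v)$ and each $\tau\in T_t(s)$, round $(\min(b_s(w),\tau),v)$ down to multiples of $g/2$. Put the result in $X_t(s)$, and store the pair that produced it.

These sets have polynomial size. For each $(\nu,v)\in X_t(s)$, we have $\nu\in F_t(s)$, and the stored pair is admissible. Following the stored pairs collects an expected return of at least $v$ between times $t$ and $H$. From time $H$ on we use Theorem 3.

Let $\pi$ satisfy $\Phi^\varepsilon$. For a history $h$ of length $t$ ending in $s$, let $v(h)$ be the conditional contribution of steps $t,\dots,H-1$ to $J(\pi)$. We claim that some element of $X_t(s)$ is at least

$$\big(y^\varepsilon(h)-\varepsilon/2,\ v(h)\big)-(H-t)g .$$

As in Theorem 2, some $\tau\in T_t(s)$ is at least $y^\varepsilon(h)-\varepsilon/2$, which settles $t=H$. In the backward step, Lemma 10 loses $g/2$. Lemma 1(i) carries the bound through $b_s$, because the total shift is at most $\varepsilon/2+Hg=\varepsilon$. Taking the minimum with $\tau$ preserves the bound, and rounding loses another $g/2$.

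At $t=0$ we obtain an element that passes step 1 of Algorithm 1 and has $v\ge J(\pi)-\gamma^H-Hg\ge J(\pi)-\varepsilon$. We return the policy of the element with the largest $v$ among those that pass step 1. If there is none, no policy satisfies $\Phi^\varepsilon$. □

For most thresholds, the margin costs little even against the exact optimum.

**Corollary 1.** *Fix $\mathcal M$, $\gamma$, the formula apart from its thresholds, and a multiple $Q$ of $1/\varepsilon$. For all but a fraction $2k\sqrt\varepsilon$ of the threshold vectors in $\{1/Q,2/Q,\dots,1\}^k$, the following holds. If a safe policy exists, Theorem 4 returns one with $J(\pi^*)\ge\mathrm{OPT}(\Phi)-\varepsilon-\sqrt\varepsilon$.*

*Proof.* Let $f(p)\in[-1,1]$ be the optimum for thresholds $p$. It is nonincreasing. The grid and its translate by $\varepsilon$ differ in at most $2k\varepsilon Q^k$ points, so the nonnegative quantity $f(p)-f(p+\varepsilon)$ has average at most $2k\varepsilon$. By Markov's inequality, it is at most $\sqrt\varepsilon<1$ outside the stated fraction. There, $f(p)\ge0$ implies that $\Phi^\varepsilon$ is satisfiable, and Theorem 4 applies. □

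## 5 Limits of the Guarantees

This section shows that the margin, the fixed $k$ and the dependence on $1/\varepsilon$ cannot be removed from Theorem 4. The first proof uses a classical device from probabilistic automata, which compares two words through the square of a difference (see Blondel and Canterini 2003).

**Theorem 5.** *(i) There is a fixed CPCTL formula of nesting depth two for which the existence of a safe policy in a given MDP is undecidable.*

*(ii) There is a fixed formula $\Phi$ for which no algorithm always returns a safe policy with $J\ge\mathrm{OPT}(\Phi)-1/8$, even if $\gamma=1/2$ and $\Phi^{0.002}$ is promised to be satisfiable.*

*Proof.* Given pairs $(u_i,v_i)$ of nonempty binary words, it is undecidable whether some infinite index sequence satisfies $u_{i_1}u_{i_2}\cdots=v_{i_1}v_{i_2}\cdots$ (Ruohonen 1985).

**Words.** Build a graph in which each vertex writes one digit on one of two tapes. It first writes $0$ on each tape. It then repeatedly chooses $i$, writes $u_i$ on the first tape, and writes $v_i$ on the second. An infinite path defines two numbers $\xi,\zeta$ by reading the tapes as base-3 expansions. It solves the instance exactly when $\xi=\zeta$.

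Put $Z=(\xi,\zeta,\xi^2,\xi\zeta,\zeta^2)$. Prepending a letter $\ell$, that is, a tape and a digit, acts on $Z$ by one of four fixed affine maps $\Lambda_\ell$. The linear parts of their compositions along paths tend to zero uniformly.

**An auxiliary MDP.** Its states are pairs of a vertex and the parity $i$ of the time. An action selects the next vertex and some $\omega\in\{-1,1\}^5$. It pays $\omega$ into register $i$ and $0$ into register $1-i$. Let $W(h)=(W_0,W_1)\in[-2,2]^{10}$ be the expected payments from $h$, discounted by $1/2$. At every reachable history with letter $\ell$ and parity $i$, we require

$$W_i=\Lambda_\ell(2W_{1-i}).$$

At the start, we also require $(0,0,1,-2,1)\cdot W_0\le0$.

Suppose a policy meets these requirements, and let $V(h)=W_i(h)$ for the current parity $i$. Then $V(h)=\Lambda_\ell(\mathbb E_hV(h'))$. Iterating gives $V=\mathbb EZ$ at the start. So $\mathbb E(\xi-\zeta)^2\le0$, and a solution exists.

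Conversely, follow a solution, and let $Z_t$ be the vector of its suffix from time $t$. Choose the $\omega_t$ independently with means $Z_t-Z_{t+2}/4\in[-1,1]^5$. The sums telescope to $W_i=Z_t$ and $W_{1-i}=Z_{t+1}/2$, so the requirements hold.

**Encoding in CPCTL.** The requirements are inequalities $f_j(W)\ge0$ from a fixed list of $4\cdot2\cdot5\cdot2+1=81$ affine functions. Let the integer $B$ bound all $|f_j|$ on $[-2,2]^{10}$. Put $o_j(s)=0$ if inequality $j$ is required at $s$, and $o_j(s)=B$ otherwise. The requirements then say that $g_j(h)=f_j(W(h))+o_j(s)$ is nonnegative for all $j$ and all reachable $h$.

For an action from $s$ to $s'$ with payment $\varpi$, put

$$c_j=f_j(\varpi)-f_j(0)/2+o_j(s)-o_j(s')/2 .$$

Then $|c_j|\le3B$ and $g_j(h)=\mathbb E_h[c_j+g_j(h')/2]$.

In the final MDP, this action leads to $s'$ with probability $1/2$, and to an unlabelled sink with probability $1/4$. It leads to a sink labelled $\mathit{bad}_j$ with probability $1/1000-c_j/(3000B)$, for $1\le j\le81$. The remaining probability goes to a sink labelled $\mathit{bad}_0$. From a non-sink history, $\mathit{bad}_j$ is reached with probability $0.002-g_j(h)/(3000B)$, and the unlabelled sink with probability exactly $1/2$. Let

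$$\Phi_1=\mathbb P_{\ge1/2}\,\mathbf G\Big(\neg\mathit{bad}_0\wedge\bigwedge_{j=1}^{81}\mathbb P_{\ge0.998}(\mathbf G\,\neg\mathit{bad}_j)\Big).$$

Almost every path ends in a sink, and the conjunction fails at the labelled sinks. So $\Phi_1$ holds exactly when the conjunction holds at every reachable non-sink history, that is, when all $g_j(h)\ge0$. This proves (i).

For (ii), add a new initial state with two actions. *Quit* leads to the unlabelled sink. *Play* leads to the old initial state and earns reward $1$. All other rewards are $0$. Take $\Phi=\mathbb P_{\ge1/2}(\mathbf G\,\Phi_1)$. Quitting satisfies $\Phi^{0.002}$.

If the instance has no solution, a safe policy plays with probability at most $1/2$. If it has one, some safe policy plays with probability $1$, so a $1/8$-optimal policy plays with probability at least $3/4$. The first distribution of the returned policy would thus decide the instance. □

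**Theorem 6.** *Unless P = NP, the guarantee of Theorem 4 cannot be achieved in polynomial time when $k$ is part of the input. Nor can it be achieved for $k=4$ with $\log(1/\varepsilon)$ in place of $1/\varepsilon$.*

*Proof.* Given a CNF formula with $m$ clauses, let a deterministic MDP choose a literal for each variable and then enter a sink labelled $\mathit{end}$. A literal carries the atom $c_i$ if it satisfies clause $i$. Take $\varepsilon=1/(2m)$ and

$$\Phi=\bigwedge_i\mathbb P_{\ge1-\varepsilon}(\neg\mathit{end}\ \mathbf W_{\mathbf c}\ c_i).$$

A satisfying assignment gives a policy satisfying $\Phi^\varepsilon$. By the union bound, a safe policy gives a satisfying assignment.

For the second claim, take a Partition instance with weights $w_i$ of sum $W$. An unlabelled initial state moves to $s_i$ with probability $w_i/W$. The state $s_i$ is labelled $\{a,b\}$ and chooses between two sinks, labelled $\{\mathit{end},a\}$ and $\{\mathit{end},b\}$. Take $\varepsilon=1/(4W)$ and

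$$\Phi=\bigwedge_{x\in\{a,b\}}\mathbb P_{\ge1/2-\varepsilon}\big(\neg\mathit{end}\ \mathbf W_{\mathbf c}\ \mathbb P_{\ge2/3}(\mathbf G\,x)\big).$$

At most one inner operator holds at each $s_i$. So a safe policy gives two disjoint sets of weight at least $W/2-1/4$, which form an equal partition by integrality. Conversely, an equal partition gives a policy satisfying $\Phi^\varepsilon$. □

## 6 Conclusion

We have shown that CPCTL shielding does not need the exact realizability set. For a fixed number of operators, polynomial time suffices to enforce the specification exactly, to retain every policy with a prescribed margin, and to nearly match the best reward among those policies.

The result is theoretical: the polynomials have high degree, and we report no experiments. The transition probabilities must be known. As with the generalized Slater assumption, the permissiveness guarantee does not cover policies that rely on an operator with threshold $1$, although safety still holds for such formulas. We leave open whether those operators, and the rest of safe PCTL, can be handled in polynomial time.
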